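# The Optimal Convergence Exponent for Contractive Recursive Duals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pavoni, Sleet and Messner show that, given suitable bounding functions, the dual Bellman operator of a bounded recursive problem is a contraction with some modulus $\rho$. At a given costate, its $T$-th iterate is an optimization over $n_S^T$ shock histories and has error $O(\rho^T)$. Under the same assumptions, with $n\ge2$ state variables and $n_S\ge2$ shocks, we give a method that solves $O(T^2n_S^T)$ one-period problems and has error $O(\rho_*^T)$, where $\rho_*=\rho\,n_S^{-2/(n-1)}$. In the worst case, no method that learns the model through one-period problems can replace $\rho_*$ with a smaller number, even if it randomizes. The constants depend on $n$, $n_S$ and $\rho$.

*JEL codes:* C61, C63, D86.

*Keywords:* Dynamic Contracts, Duality, Contraction Mapping, Computational Complexity.

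## 1 Introduction

Dynamic incentive problems can be solved recursively with multipliers as state variables. Pavoni, Sleet and Messner (2018), henceforth PSM, supply the foundation for this practice. Their Theorem 2 states that, given suitable bounding functions, the dual value function $D^*$ is the unique fixed point of the dual Bellman operator $\mathscr B$ in an interval of sub-linear functions. Iterates approach it at a geometric rate $\rho$. (Numbering follows their version of August 26, 2016.)

That theorem counts applications of $\mathscr B$, each of which involves a continuum of optimizations. To obtain a number, one must either unroll the iteration on a tree of shock histories or approximate each iterate on a grid. Trees are expensive when $\rho$ is near one, and grids are expensive when there are many state variables. This paper finds the best attainable rate of convergence per unit of work.

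We keep PSM's assumptions, take $n\ge2$ state variables and $n_S\ge2$ shocks, and measure work by the number of one-period problems solved. Define

$$
\rho_*:=\rho\,n_S^{-2/(n-1)},\qquad \frac1\gamma:=\frac{\log(1/\rho_*)}{\log n_S}=\frac{\log(1/\rho)}{\log n_S}+\frac2{n-1}. \tag{1}
$$

Fix $n$, $n_S$ and $\rho$. Theorem 1 computes $D^*$ at any given unit costate to within $\eta$ from $O(\eta^{-\gamma}\log^2(1/\eta))$ one-period problems. So, for nearly the work of $T$ unrolled iterations, the error falls from order $\rho^T$ to order $\rho_*^T$. Unlike $\rho$, the new rate stays below $n_S^{-2/(n-1)}$ however weak the contraction is. A variant has total running time $O(\eta^{-\gamma-\alpha})$ for any $\alpha>0$, counting one unit per one-period problem or arithmetic operation.

Theorem 2 shows that every algorithm that learns the model through one-period problems needs order $\eta^{-\gamma}$ of them in the worst case. The exponent $\gamma$ is therefore exact. Both theorems track the dependence on $\kappa=1/(1-\rho)$. As $\rho\to1$, the bounds differ by one factor of $\kappa$ and by logarithms. We do not close that gap.

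Section 2 illustrates the method, and Section 3 sets out the environment. Section 4 establishes the faster rate and Section 5 the lower bound. Most proofs are in the appendices.

**Literature** Later work on PSM's approach has concentrated on which problem the dual solves. Bloise and Siconolfi (2022) compare it with a Negishi method. Shen, Kübler and Zhou (2026) identify its value in non-convex problems with that of a lottery problem. For the related set iteration of Abreu, Pearce and Stacchetti (1990), Judd, Yeltekin and Conklin (2003) introduce polytope approximations. Gan and Majumdar (2025) bound the running time of a set iteration for stochastic games. In their general bound, the accuracy exponent grows with the number of agents.

The closest complexity results concern dual dynamic programming for convex stochastic programs. Lan (2022) and Ju and Lan (2023) give upper bounds whose accuracy exponent is the state dimension, and Leclère (2026) studies dependence on the horizon. Zhang and Sun (2022) give lower bounds for particular algorithms. Barros et al. (2026) give dimension-free bounds for deterministic finite-horizon problems. Each term on the right of (1) is familiar alone. The first arises in tree search (Hren and Munos, 2008) and the second in convex approximation (Dudley, 1974). We know of no earlier result showing that their sum is both attainable and best possible.

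Several tools are borrowed:

- Lemma 1 uses the concavity argument of Du (1990) and PSM.
- Lemma 2 is a variant of the nearly linear oracle bound of Dong et al. (2022). We prove the inexact form that we need directly.
- The tables use the polytopes of Dudley (1974) and Bronshteyn and Ivanov (1975), refined from coarse to fine as in Chow and Tsitsiklis (1991).
- Looking ahead to an approximate terminal value is standard (Bertsekas, 2019).
- The lower bound hides a small perturbation, in the manner of Nemirovski and Yudin (1983). Zhang and Sun also place perturbations on a sphere.

## 2 The Accelerated Method: An Example

This section is informal. Consider PSM's model of risk sharing without commitment among $n$ agents. A costate is a vector of Pareto weights. The one-period problem takes current and continuation weights as given and chooses consumption and promises subject to the resource and no default constraints.

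Suppose that the planner can afford about $N$ such problems. She first approximates the payoff sets by polytopes with $N$ well placed vertices, which leaves an error of order $N^{-2/(n-1)}$. She then solves the first $T=\log N/\log n_S$ periods on the shock tree, using the polytopes as terminal conditions. The contraction multiplies the error by $\rho^T$.

The table gives the power of $1/\eta$ in the resulting work bounds, ignoring constants and logarithms.

| Method | Exponent | Value at $n=11$, $n_S=2$, $\rho=0.8$ |
|---|---|---|
| Unrolled iteration | $\log n_S/\log(1/\rho)$ | 3.11 |
| Fixed grid of costates | $n-1$ | 10 |
| Adaptive polytopes | $(n-1)/2$ | 5 |
| Theorem 1 | $\gamma$ | 1.92 |

The second row is the approximation used in PSM's numerical appendix. It is slowed by flat faces. Given $N$ fixed costates, some unit vector $u$ makes an angle of at least $\varphi\asymp N^{-1/(n-1)}$ with all of them. The polytope that they circumscribe around the unit disc orthogonal to $u$ then contains $(\sin\varphi)u$.

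## 3 The Decision Maker's Problem

**States and Constraints.** The environment is that of PSM. Shocks lie in $\mathcal S=\{1,\dots,n_S\}$ and have a positive transition matrix $\pi$. A current choice $p=(a,k,v')\in\mathcal P=\mathcal A\times\mathcal K\times\mathcal V^{n_S}$ lists an action, a backward-looking state and continuation forward-looking states. Let $n$ be the total dimension of the two kinds of state. Collect the laws of motion and the constraint function into

$$
x(s,p)=\big(-k,\,W^v[s,a,M^v[s,v']]\big),\qquad x'(s,p)(s')=\big(-W^k[k,s,a],\,v'(s')\big),
$$

and $h(s,p)=H[k,s,a,v']\in\mathbb R^{n_H}$. These functions are bounded. We choose units so that $x$ and each $x'(s')$ lie in the closed Euclidean unit ball $\mathbb B$. The unit sphere of $\mathbb R^n$ is $\mathcal C$.

A plan assigns a choice to every history. It is feasible if $h_t\ge0$ and $x_{t+1}=x'_t(s_{t+1})$ throughout. A feasible plan is assumed to exist from every initial shock. Concavity is not assumed.

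**Recursive Dual.** For a normalizing discount $\delta\in(0,1]$, the dual value function is

$$
D^*(s_0,y)=\inf\,\sup\;\; y\cdot x_0+\mathbb E\sum_{t\ge0}\delta^t\Big\{m_t\cdot h_t+\delta\,y_{t+1}\cdot\big(x_{t+1}-x'_t(s_{t+1})\big)\Big\}. \tag{2}
$$

The supremum is over all plans. The infimum is over adapted multipliers $m_t\ge0$ and $y_{t+1}$ with $\mathbb E\sum_t\delta^t(\|m_t\|+\|y_{t+1}\|)<\infty$. On positively homogeneous functions, the dual Bellman operator is

$$
\mathscr B(D)(s,y)=\inf_{w\in(\mathbb R^n)^{n_S}}\Big\{j_s(y,w)+\sum_{s'}D(s',w(s'))\Big\}, \tag{3}
$$

$$
j_s(y,w)=\inf_{m\ge0}\,\sup_{p\in\mathcal P}\Big\{y\cdot x(s,p)+m\cdot h(s,p)-\sum_{s'}w(s')\cdot x'(s,p)(s')\Big\}. \tag{4}
$$

Here $w(s')$ is PSM's continuation costate multiplied by $\delta\pi(s'|s)$. We use two facts from PSM (Proposition 2, Lemma 2 and Theorem 1): each $D^*(s,\cdot)$ is real-valued and sub-linear, and $D^*=\mathscr B(D^*)$.

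**Assumption 1.** *There are a function $L:\mathcal S\times\mathbb R^n\to\mathbb R$, positively homogeneous in $y$, and numbers $0<\varepsilon<\Delta$ such that, on $\mathcal S\times\mathcal C$,*

$$
L\le D^*\le L+\Delta\qquad\text{and}\qquad \mathscr B(L)\ge L+\varepsilon .
$$

*The modulus is $\rho:=1-\varepsilon/\Delta$, and $\kappa:=1/(1-\rho)$.*

The hypotheses of PSM's Theorem 2 imply Assumption 1. Take $L$ to be their lowest bounding function $\underline{\underline D}$, continuous and homogeneous as in their proof. Take $\Delta=\max_{\mathcal S\times\mathcal C}(\overline D-\underline{\underline D})$, where $\overline D$ is their upper bounding function. Then $\rho$ is exactly the modulus obtained in the proof of their Proposition 5.

**One-Period Problems.** Let $Z_s$ be the closed convex hull of $\{(x,x',h)(s,p):p\in\mathcal P\}$, and let

$$
G_s=\{(x,x'):(x,x',h)\in Z_s\text{ for some }h\ge0\}.
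$$

Since $Z_s$ is compact, the minimax theorem gives

$$
j_s(y,w)=\max_{(x,x')\in G_s}\Big\{y\cdot x-\sum_{s'}w(s')\cdot x'(s')\Big\}. \tag{5}
$$

The set $G_s$ is non-empty because $D^*$ is finite.

**Definition 1.** *A call submits $(s,y,w)$ and receives a maximizer of the one-period problem (5). An algorithm knows $n$, $n_S$ and $\rho$, and learns everything else about the model through calls.*

A call thus solves the inf-sup in $\mathscr B$ with the continuation costates held fixed. Arithmetic is counted in the usual real-number model. From now on $n,n_S\ge2$, and logarithms are natural. Unless otherwise stated, constants depend only on $n$ and $n_S$, and on $\alpha$ where it appears.

## 4 Accelerating the Contraction

### 4.1 Selectors

Let $E=(D^*-L)/\Delta$. For $\tau\ge0$, define the compact convex sets

$$
X_\tau(s)=\{x:\ y\cdot x\le D^*(s,y)+\tau E(s,y)\text{ for all }y\in\mathcal C\}.
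$$

They increase with $\tau$, and $D^*(s,\cdot)$ is the support function of $X_0(s)$. These sets are used only in the analysis.

**Lemma 1.** *Let Assumption 1 hold.*

*(i) For $\theta\ge0$, $X_\tau(s)+\theta\mathbb B\subset X_{\tau+\kappa\theta}(s)$. Also $X_\tau(s)\subset X_0(s)+\tau\mathbb B$.*

*(ii) If $(x,x')\in G_s$ and $x'(s')\in X_\tau(s')$ for all $s'$, then $x+\theta\mathbb B\subset X_{\rho\tau+\theta}(s)$ for all $\theta\in[0,\tau/\kappa]$.*

*(iii) For each $x\in X_0(s)$ there is an $x'\in\prod_{s'}X_0(s')$ with $(x,x')\in G_s$. In particular, $X_0(s)\subset\mathbb B$.*

*Proof.* See Appendix A. □

**Definition 2.** *Let $K^-\subset K^+$ be non-empty compact convex sets. A selector for $(K^-,K^+)$ is a procedure that, given a vector $u$, returns $g\in K^+$ with $u\cdot g\ge\max_{z\in K^-}u\cdot z$. A $\tau$-selector consists of a selector for $(X_0(s),X_\tau(s))$ for every $s$.*

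It suffices to define a selector at unit vectors. A call is a selector for $(G_s,G_s)$. If a $\tau$-selector returns $x$ at $(s,y)\in\mathcal S\times\mathcal C$, then Lemma 1(i) gives

$$
D^*(s,y)\le y\cdot x\le D^*(s,y)+\tau. \tag{6}
$$

Our task is therefore to construct an $\eta$-selector.

### 4.2 Looking Ahead

The next lemma coordinates many small problems while consulting each only a few times on average.

**Lemma 2.** *Suppose that selectors are available for $(K_i^-,K_i^+)$, $i=1,\dots,I$, and let $K^\pm=\prod_iK_i^\pm\subset\mathbb R^d$. Let $A$ be an $e\times d$ matrix, $b\in\mathbb R^e$ and $\mu\in(0,1]$. Let $Q\ge2$ be a known bound on $d+e$, $\|A\|$, $\|b\|$, $1/\mu$ and the norms of points in $K^+$. Then one can find $g\in K^+$ with*

$$
\|Ag-b\|\le\min_{z\in K^-}\|Az-b\|+\mu,
$$

*using $O((d+e)\log^2Q)$ evaluations of individual selectors and $((d+e)\log Q)^{O(1)}$ arithmetic operations.*

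*Proof.* See Appendix A. □

We apply it with one block for each node of the shock tree.

**Proposition 1** (Looking ahead)**.** *Let Assumption 1 hold, and let a $\tau$-selector with $\tau\le2\kappa$ be available. Let $T\ge1$, $\mu\in(0,1/2]$ and $\ell=T+\log(\kappa/\mu)$. Each of the following takes $O(n_S^T\ell^2)$ calls and evaluations of that selector, and $(n_S^T\ell)^{O(1)}$ further arithmetic operations.*

*(i) One evaluation of a $(\rho^T\tau+4\kappa^2\mu)$-selector.*

*(ii) For $T=1$, given $s$ and $z$ with $\|z\|=3$, finding a point $x$ such that*

$$
\|x-z\|\le\operatorname{dist}(z,X_0(s))+\mu,\qquad x+\theta\mathbb B\subset X_{\rho\tau+\theta+3\kappa\mu}(s)\quad\text{for all }\theta\in[0,\tau/\kappa].
$$

*Both statements remain true if calls are replaced by selectors for $(G_s,G_s+\mu\mathbb B)$.*

*Proof.* See Appendix A. □

### 4.3 Tables

Part (ii) projects points of a large sphere approximately onto $X_0(s)$. Storing the projections produces a slightly better selector, and the step can be repeated.

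**Proposition 2** (Tables)**.** *Let Assumption 1 hold and let $\tau\in(0,\kappa]$. With*

$$
O\big(\kappa\,(\kappa/\tau)^{(n-1)/2}\log^2(2\kappa^2/\tau)\big)
$$

*calls, one can build a $\tau$-selector whose evaluation requires no further calls.*

*Proof.* See Appendix A. □

### 4.4 The Rate of Convergence

**Theorem 1.** *Let Assumption 1 hold, let $n,n_S\ge2$ and let $\eta\in(0,1/5]$.*

*(i) There is a deterministic algorithm that, given $(s,y)\in\mathcal S\times\mathcal C$, returns a number in $[D^*(s,y),D^*(s,y)+\eta]$ after*

$$
O\big(\kappa\,(\kappa/\eta)^\gamma\log^2(\kappa/\eta)\big)
$$

*calls.*

*(ii) For every $\alpha>0$, there is a deterministic algorithm with the same accuracy whose calls and arithmetic operations together number $O(\kappa(\kappa/\eta)^{\gamma+\alpha})$.*

*Proof.* (i) Let $T$ be the least integer with $\rho_*^T\le\eta/\kappa$. Then $T\ge1$. Since $\rho_*^{-\gamma}=n_S$,

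$$
n_S^T\le n_S(\kappa/\eta)^\gamma. \tag{7}
$$

Set $\tau=\frac\kappa2\,n_S^{-2T/(n-1)}$. Then $\rho^T\tau\le\eta/2$ and $(\kappa/\tau)^{(n-1)/2}=O(n_S^T)$. Because $\gamma<(n-1)/2$, (7) also gives $\kappa/\tau=O(\kappa/\eta)$ and $T=O(\log(\kappa/\eta))$.

Proposition 2 builds a $\tau$-selector with $O(\kappa n_S^T\log^2(\kappa/\eta))$ calls. Proposition 1(i), with $\mu=\eta/(8\kappa^2)$, turns it into an $\eta$-selector. One evaluation of the latter takes $O(n_S^T\log^2(\kappa/\eta))$ calls. The claim follows from (6) and (7).

(ii) See Appendix A. □

*Remark* 1. For fixed $\rho$, taking $\eta=\kappa\rho_*^T$ gives error $O(\rho_*^T)$ from $O(T^2n_S^T)$ calls. The table is built once and serves every costate. In Pareto problems without backward-looking states, $D^*$ at the planner's weights is the optimal dual value. Under the conditions of PSM's Proposition 8, it is also the optimal primal value.

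**Inner Maximizations.** A call includes the minimization over $m$ in (4). One may prefer to count only *inner maximizations*, which take $(s,y,w)$ and $m\ge0$ and return a maximizer over $Z_s$ of the objective in (4).

**Proposition 3.** *In addition to the hypotheses of Theorem 1, let a known $\Lambda\ge1$ bound $\|h\|$. Suppose that, whenever $\|(y,w)\|=1$, the infimum in (4) is attained with $\|m\|\le\Lambda$. Then Theorem 1(i) holds with inner maximizations in place of calls, at the price of a factor $O(\log^2(\Lambda\kappa/\eta))$. The constant also depends on $n_H$.*

*Proof.* See Appendix A. □

The multipliers are bounded if, for each $s$, some choice makes every component of $h$ at least $\sigma>0$. Comparison with $m=0$ then gives $\|m\|\le2\sqrt{1+n_S}/\sigma$.

## 5 Optimality of the Rate

The next result shows that no other use of the model improves the exponent.

**Theorem 2.** *Let $n,n_S\ge2$, $\rho\in(0,1)$ and $\eta\in(0,1/5]$. Consider a possibly randomized algorithm that makes at most $N$ calls. Suppose that it returns $D^*(s,y)$ to within $\eta$ with probability at least $2/3$, for every problem satisfying Assumption 1 with modulus $\rho$, every $(s,y)\in\mathcal S\times\mathcal C$ and every rule for choosing among maximizers. Then*

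$$
N\ge\left\lfloor c\left(\frac{\kappa}{\eta\,\min\{\kappa,\log(\kappa/\eta)\}}\right)^{\gamma}\right\rfloor\ \ge\ \lfloor c\,\eta^{-\gamma}\rfloor,
$$

*where $c>0$ depends only on $n$ and $n_S$. The bound already holds for problems that have a convex compact action set, have linear constraints and satisfy the hypotheses of PSM's Theorem 2. It also holds if inner maximizations are allowed and counted as calls.*

*Proof.* See Appendix B. □

In the hard problems, each shock maps a patch of the costate sphere onto one of $n_S$ smaller pieces that cover it. The minimization in $\mathscr B$ is indifferent among these moves. In $T$ periods it can steer any costate in the patch into any of $n_S^T$ cells.

Deleting the actions near one cell lowers the value there by order $n_S^{-2T/(n-1)}$, the square of the cell's diameter. It therefore lowers the value everywhere on the patch by order $\rho_*^T$. An accurate algorithm must detect the deletion, but each call inspects only one possible location.

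*Remark* 2. The gain in Theorem 1 cannot come from a sharper analysis of ordinary value iteration. In problem 0 of Appendix B, inequality (B.3) shows that the $T$-th iterate from $(1-\rho)\|y\|$ has error at least $\rho^{T+1}$.

## 6 Conclusion

Under PSM's bounding condition, and with $n,n_S\ge2$, the dual value at a costate can be computed at rate $\rho\,n_S^{-2/(n-1)}$ for nearly the work at which unrolled value iteration delivers $\rho$. In the worst case this exponent is optimal among methods that learn the model through one-period problems. The constants in our upper bounds grow at least exponentially with $n$, and we have not tested the method numerically. Whether the extra factor $\kappa$ in Theorem 1 can be removed remains open.

## A Proofs for Section 4

*Proof of Lemma 1.* By (3), $\mathscr B$ is an infimum of increasing affine maps of $D$. It is therefore monotone and concave. On $\mathcal S\times\mathcal C$, we have $D^*=\mathscr B(D^*)\ge\mathscr B(L)\ge L+\varepsilon$, so $1/\kappa\le E\le1$. This gives (i).

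(ii) Let $D_\tau=D^*+\tau E$ and $t=\tau/\Delta$. Then $D^*=(D_\tau+tL)/(1+t)$. By concavity, on $\mathcal S\times\mathcal C$,

$$
\mathscr B(D_\tau)\le(1+t)D^*-t\,\mathscr B(L)\le D_\tau-\tau/\kappa .
$$

Let $(x,x')$ be as in the statement and let $y\in\mathcal C$. For every $w$, (5) gives $j_s(y,w)+\sum_{s'}D_\tau(s',w(s'))\ge y\cdot x$. Hence $y\cdot x\le\mathscr B(D_\tau)(s,y)$. Using $\theta\le\tau/\kappa$ and $E\le1$,

$$
y\cdot x+\theta\le D^*+\tau E-(\tau/\kappa-\theta)\le D^*+(\rho\tau+\theta)E .
$$

(iii) Write each $D^*(s',\cdot)$ in (3) as the support function of $X_0(s')$, and use (5). Interchanging the infimum over $w$ with the maximum over the compact convex set $G_s\times\prod_{s'}X_0(s')$ gives

$$
D^*(s,y)=\max\Big\{y\cdot x:\ (x,x')\in G_s,\ x'\in\textstyle\prod_{s'}X_0(s')\Big\}.
$$

The points $x$ allowed on the right form a compact convex set with the same support function as $X_0(s)$. The two sets therefore coincide. □

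*Proof of Lemma 2.* We use the deterministic cutting plane method of Vaidya (1996) in the following form. Given $d$ and $R\ge2\xi>0$, the method proposes points of $\mathbb R^d$ one at a time. Suppose that each proposal is answered with a closed half-space that excludes it. After $O(d\log(dR/\xi))$ answers the method stops, and no ball of radius $\xi$ lies in $[-R,R]^d$ and in all the half-spaces. Its arithmetic is polynomial in $d$ and $\log(R/\xi)$.

Let $r^*=\min_{K^-}\|Az-b\|$, $\nu=\mu/20$, $\xi=\nu/(6Q^3)$ and $R=2Q^2$. Write $Az=\sum_iA_iz_i$, and note that $I\le d\le Q$. Evaluate each selector once. Store these outputs and all later ones.

**Step 1: A test.** Given $r\ge0$, the test will either establish $r^*\ge r$ or find $g\in K^+$ with $\|Ag-b\|\le r+5\nu$. Define

$$
U=\{z:\|Az-b\|\le r+\nu\},\qquad V=\Big\{(\lambda,\beta)\in\mathbb R^e\times\mathbb R^I:\ \|\lambda\|\le1,\ \lambda\cdot b-\sum_i\beta_i\ge r+3\nu\Big\}.
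$$

Run two copies of the cutting plane method. The first proposes $z$ and the second proposes $(\lambda,\beta)$. A proposal outside $U$, or outside $V$, is answered with a half-space containing that set. This uses no selector.

If the pending proposals lie in $U$ and $V$, put $u_i=A_i^{\top}\lambda$. Then

$$
\sum_i(u_i\cdot z_i-\beta_i)=\lambda\cdot(Az-b)+\lambda\cdot b-\sum_i\beta_i\ge2\nu .
$$

Choose $i$ with $u_i\cdot z_i\ge\beta_i+2\nu/I$. Evaluate selector $i$ at $u_i$, obtaining $g_i$.

- If $u_i\cdot g_i\le\beta_i$, answer the first copy with $\{\tilde z:u_i\cdot\tilde z_i\le\beta_i+\nu/I\}$.
- Otherwise, answer the second copy with $\{(\tilde\lambda,\tilde\beta):\tilde\lambda\cdot A_ig_i\le\tilde\beta_i\}$.

In either case the answer excludes that copy's proposal, and the other proposal remains pending. One copy therefore stops after $O((d+e)\log Q)$ evaluations.

**Step 2: The first copy stops.** Suppose that $r^*<r$, and let $z^*\in K^-$ attain $r^*$. Every $\tilde z$ within $\xi$ of $z^*$ lies in $U$ and in the cube. It also satisfies every answer of the first kind, since

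$$
u_i\cdot\tilde z_i\le u_i\cdot z_i^*+Q\xi\le u_i\cdot g_i+Q\xi\le\beta_i+\nu/I .
$$

This contradicts the stopping guarantee. Hence $r^*\ge r$.

**Step 3: The second copy stops.** Let $\hat K_i\subset K_i^+$ be the convex hull of the stored outputs of selector $i$. Let $\hat g$ minimize $\|Ag-b\|$ on $\prod_i\hat K_i$, with minimum $\hat r$. Suppose that $\hat r>r+4\nu$.

Put $\lambda^*=(b-A\hat g)/\hat r$ and $\psi_i(\lambda)=\max_{g_i\in\hat K_i}\lambda\cdot A_ig_i$. Each $\psi_i$ is $Q^2$-Lipschitz. Optimality of $\hat g$ gives $\lambda^*\cdot b-\sum_i\psi_i(\lambda^*)=\hat r$. Consider the ball of radius $\xi$ centered at

$$
\big((1-\xi)\lambda^*,\ (\psi_i(\lambda^*)+3Q^2\xi)_{i}\big).
$$

It lies in the cube. Its points satisfy $\|\lambda\|\le1$, $\|\lambda-\lambda^*\|\le2\xi$, $\beta_i\ge\psi_i(\lambda)$ and

$$
\lambda\cdot b-\sum_i\beta_i\ge\hat r-2Q\xi-4IQ^2\xi\ge\hat r-\nu>r+3\nu .
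$$

So the ball lies in $V$ and satisfies every answer of the second kind, a contradiction. Hence $\hat r\le r+4\nu$.

Minimizing over the mixing weights of the stored points is an explicit convex quadratic program on a product of simplices. Solving it to accuracy $\nu$ in the norm takes polynomial arithmetic and yields the required $g$.

**Step 4: Bisection.** Maintain a number $r_-\le r^*$ and a point $g\in K^+$ with $\|Ag-b\|\le r_+$. Start from $r_-=0$, $r_+=2Q^2$ and the first stored outputs. A test at the midpoint leaves a gap of at most $(r_+-r_-)/2+5\nu$. After $O(\log Q)$ tests, the gap is at most $20\nu=\mu$. □

*Proof of Proposition 1.* Fix $s$. Consider the histories $\omega=(s_0,\dots,s_t)$ with $s_0=s$ and $0\le t\le T$.

- If $t<T$, give $\omega$ a block $(x_\omega,x'_\omega)$ with pair $(G_{s_t},G_{s_t}+\mu\mathbb B)$.
- If $t=T$, give $\omega$ a block $x_\omega$ with pair $(X_0(s_T),X_\tau(s_T))$.

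Selectors are available for all blocks. For a vector $g$ of blocks, write $x_\circ$ for $x_\omega$ at the root. Let $\Gamma g$ list the mismatches $x'_\omega(s')-x_{(\omega,s')}$. By Lemma 1(iii), every point of $X_0(s)$ is the root of some element of $K^-$ with no mismatch.

For (i), given $y\in\mathcal C$, let $\Phi(x)=1-y\cdot x$. For (ii), let $\Phi(x)=x-z$. The minimum $r_0$ of $\|\Phi\|$ on $X_0(s)$ equals $1-D^*(s,y)$ and $\operatorname{dist}(z,X_0(s))$, respectively. In both cases $r_0\le4$.

Apply Lemma 2 to $Ag-b=(\Phi(x_\circ),\,5\Gamma g/\mu)$. Here $d+e=O(n_S^T)$. Since $X_\tau(s')\subset(1+2\kappa)\mathbb B$, we may take $\log Q=O(\ell)$. The cost is as stated. The result is a $g\in K^+$ with $\|Ag-b\|\le r_0+\mu\le5$, so

$$
\|\Phi(x_\circ)\|\le r_0+\mu,\qquad\|\Gamma g\|\le\mu. \tag{A.1}
$$

Suppose that $x_{(\omega,s')}\in X_\sigma(s')$ for all $s'$. The block $(x_\omega,x'_\omega)$ is within $\mu$ of some $(\tilde x,\tilde x')\in G_{s_t}$. Each $\tilde x'(s')$ is within $2\mu$ of $X_\sigma(s')$, and so lies in $X_{\sigma+2\kappa\mu}(s')$. Applying Lemma 1(ii) to $\tilde x$, and then Lemma 1(i), gives

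$$
x_\omega+\theta\mathbb B\subset X_{\rho\sigma+\theta+3\kappa\mu}(s_t)\qquad\text{for }\theta\in[0,\sigma/\kappa]. \tag{A.2}
$$

For $T=1$, (A.1) and (A.2) prove (ii).

For (i), apply (A.2) with $\theta=0$ from the leaves to the root. Since $\sum_t\rho^t\le\kappa$, we obtain $x_\circ\in X_{\rho^T\tau+3\kappa^2\mu}(s)$. By (A.1), $y\cdot x_\circ\ge D^*(s,y)-\mu$. Return $x_\circ+\mu y$, which lies in $X_{\rho^T\tau+4\kappa^2\mu}(s)$ by Lemma 1(i). □

*Proof of Proposition 2.* Let $\tau_i=2\kappa(1-\frac1{2\kappa})^i$. By Lemma 1,

$$
X_0(s)\subset\mathbb B\subset X_0(s)+2\mathbb B\subset X_{2\kappa}(s).
$$

Returning $y$ at each unit vector $y$ therefore defines a $\tau_0$-selector that needs no calls. We now turn such a $\tau_i$-selector into a $\tau_{i+1}$-selector that needs no calls.

Put $\theta=\tau_i/(8\kappa)\le1/4$ and $\mu=\theta/(3\kappa)$. Let $\mathcal N$ be a $\sqrt\theta$-net of the sphere of radius 3 with $O(\theta^{-(n-1)/2})$ points. Radial projection of a grid on the surface of a cube provides one. For each $s$ and each $z\in\mathcal N$, store the point $x_{s,z}$ given by Proposition 1(ii). Since $\rho\tau_i=\tau_i-8\theta$ and $\tau_{i+1}=\tau_i-4\theta$,

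$$
x_{s,z}+2\theta\mathbb B\subset X_{\rho\tau_i+3\theta}(s)\subset X_{\tau_{i+1}}(s). \tag{A.3}
$$

Let $y\in\mathcal C$, and let $x\in X_0(s)$ satisfy $y\cdot x=D^*(s,y)$. The ray from $x$ in direction $y$ meets the sphere of radius 3 at distance at least 2. Choose $z\in\mathcal N$ within $\sqrt\theta$ of the meeting point. Then $z-x=ty+\zeta$, with $t\ge1$, $\zeta\perp y$ and $\|\zeta\|^2\le\theta$. Thus $\|z-x\|\le t+\theta/2$, and

$$
y\cdot x_{s,z}\ge y\cdot z-\|z-x_{s,z}\|\ge(y\cdot x+t)-(t+\theta/2+\mu)\ge D^*(s,y)-\theta. \tag{A.4}
$$

At $(s,y)$, the new selector picks a stored point that maximizes $y\cdot x_{s,z}$ to within $\theta$, and adds $2\theta y$. By (A.3) and (A.4), it is a $\tau_{i+1}$-selector.

Stop at the first $J$ with $\tau_J\le\tau$. Step $i<J$ uses $O((\kappa/\tau_i)^{(n-1)/2}\log^2(2\kappa^2/\tau))$ calls. Since $\tau_{J-1}>\tau$ and $n\ge2$,

$$
\sum_{i<J}\tau_i^{-(n-1)/2}\le\tau^{-(n-1)/2}\sum_{i\ge0}\Big(1-\frac1{2\kappa}\Big)^{i/2}\le4\kappa\,\tau^{-(n-1)/2}.
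$$

This gives the stated total. □

*Proof of Theorem 1(ii).* Keep $T$ and $\tau$ from part (i), and let $\ell=\log(\kappa/\eta)$.

**The tables.** We use Lemma 5 of Arya, da Fonseca and Mount (2018). For fixed $n$ and any $\alpha'>0$, a set of $M$ points in $\mathbb R^n$ can be preprocessed in time $O(M\log(1/\epsilon)+\epsilon^{-(n-1)/2-\alpha'})$. Afterwards, given a direction, one can find in time $O(\log^2(1/\epsilon))$ two of the points whose width in that direction is at least $1-\epsilon$ times that of the set. For a lower-dimensional set, we apply this in its affine hull.

The stored points have norm at most 8. With $\epsilon=\theta/16$, the better of the two points therefore maximizes $y\cdot x_{s,z}$ to within $\theta$, as required. Each table entry then costs $\ell^{O(1)}$ operations. Take $\alpha'=\alpha/2$, and note that $1/\theta=O(\kappa/\eta)$ at every step. The total cost of the tables is $O(\kappa\,n_S^T(\kappa/\eta)^{\alpha/2}\ell^{O(1)})$.

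**The tree.** For a constant $P$ chosen below, split $T$ into at most $P$ positive integers $T_i\le\lceil T/P\rceil$. Apply Proposition 1(i) successively with these depths and with $\mu=\eta/(8P\kappa^2)$. Each application uses the selector produced by the previous one. All tolerances stay below $\tau+\eta/2\le2\kappa$, and the last is at most $\rho^T\tau+\eta/2\le\eta$.

An evaluation at stage $i$ uses $O(n_S^{T_i}\ell^2)$ calls and evaluations of the preceding stage. It uses $O((n_S^{T_i}\ell)^{C})$ other operations, where $C\ge1$ does not depend on $P$. Each stage is therefore evaluated $O(n_S^T\ell^{2P})$ times. The total cost is $O(n_S^{T+CT/P}\ell^{2P+C+2})$.

Choose $P\ge C(n-1)/\alpha$, so that $C\gamma/P\le\alpha/2$. By (7), the costs of the tables and the tree are both $O(\kappa(\kappa/\eta)^{\gamma+\alpha})$. □

*Proof of Proposition 3.* Calls are made only within Proposition 1, always with $\log(1/\mu)=O(\log(\kappa/\eta))$. It suffices to evaluate a selector for $(G_s,G_s+\mu\mathbb B)$ with $O(\log^2(\Lambda/\mu))$ inner maximizations.

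Write $g=(x,x')$, so that $\|g\|\le R:=\sqrt{1+n_S}$. Let

$$
K=\{(g,\tilde h):\ -\Lambda\mathbf 1\le\tilde h\le h\text{ for some }(g,h)\in Z_s\}.
$$

Then $g\in G_s$ if and only if $(g,0)\in K$. One inner maximization maximizes any linear function $u\cdot g+m\cdot\tilde h$ on $K$. Use the positive part of $m$, and then set $\tilde h_i=-\Lambda$ wherever $m_i<0$.

Given a unit vector $u$, let $\nu=\mu/(1+\Lambda)$. Apply Lemma 2 with accuracy $\nu$ to the single pair $(K,K)$ and the residual $(R-u\cdot g,\ (2R+1)\tilde h/\nu)$. This yields $(g,\tilde h)\in K$ with $u\cdot g\ge\max_{z\in G_s}u\cdot z-\nu$ and $\|\tilde h\|\le\nu$.

For any unit vector $u'$, let $m\ge0$ be an associated minimizer in (4) with $\|m\|\le\Lambda$. Then

$$
u'\cdot g\le\max_{z\in G_s}u'\cdot z-m\cdot\tilde h\le\max_{z\in G_s}u'\cdot z+\Lambda\nu .
$$

Hence $\operatorname{dist}(g,G_s)\le\Lambda\nu$, and $g+\nu u$ is the required output. □

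## B Proofs for Section 5

*Proof of Theorem 2.* Let $d=n-1$ and $r=n_S^{-1/d}$, so that $\rho_*=\rho r^2$. Fix an integer $T\ge1$, to be chosen in Step 5.

**Step 1: A tiling of part of the sphere.** On the box $\Omega=\prod_{i=1}^d[0,r^{i-1}]$, define

$$
f_j(u)=r\,\big(u_d+(j-1)r^{d-1},\,u_1,\dots,u_{d-1}\big),\qquad j\in\mathcal S .
$$

Each $f_j$ multiplies distances by $r$. Its image is the part of $\Omega$ with first coordinate in $[(j-1)/n_S,\,j/n_S]$. The images therefore cover $\Omega$.

Let $b^2=(1-r)/d$, $\chi(u)=(bu,\sqrt{1-b^2\|u\|^2})$ and $U=\chi(\Omega)\subset\mathcal C$. On $\Omega$ we have $b^2\|u\|^2\le1-r$, so the derivative of $\chi$ has norm at most $b/\sqrt r$. Hence

$$
b\|u-u'\|\le\|\chi(u)-\chi(u')\|\le b\|u-u'\|/\sqrt r .
$$

The maps $\phi_j=\chi\circ f_j\circ\chi^{-1}:U\to U$ consequently satisfy

$$
\|\phi_j(y)-\phi_j(z)\|^2\le r\|y-z\|^2. \tag{B.1}
$$

The images of $U$ under the $T$-fold compositions of these maps cover $U$. Each has diameter at most $\sigma:=\sqrt{(1-r)/r}\;r^T\le1$.

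Take a grid in $\Omega$ with spacing $4\sigma/b$. Its image under $\chi$ consists of points $z_1,\dots,z_I\in U$ at mutual distance at least $4\sigma$. Their number satisfies $I\ge c_0r^{-dT}=c_0n_S^T$ for a constant $c_0>0$.

**Step 2: The problems.** An action is a vector $a=(a^0,a^1,\dots,a^{n_S})\in\mathbb B^{1+n_S}$. For $y\in U$, let $a(y)=(y,\phi_1(y),\dots,\phi_{n_S}(y))$. Define

$$
A_0=\{a(y):y\in U\}\cup\{(x,0,\dots,0):\|x\|\le1-\rho\}.
$$

For $1\le i\le I$, obtain $A_i$ from $A_0$ by deleting the actions $a(y)$ with $\|y-z_i\|<2\sigma$. The deleted sets are pairwise disjoint.

Problem $i\in\{0,\dots,I\}$ has action set $\operatorname{co}A_i$, no backward-looking state, $\mathcal V=\mathbb B$ and independent uniform shocks. Its law of motion is $W^v=a^0$. Its constraints are $v'(j)=a^j$ for $j\in\mathcal S$, each written as two inequalities. Thus $G_s=\operatorname{co}A_i$. Nothing depends on the current shock, which we now suppress.

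The zero plan is feasible, and zero multipliers are admissible. So (2) gives $0\le D^*(y)\le\|y\|$. The actions $(x,0,\dots,0)$ give $\mathscr B(0)(y)\ge(1-\rho)\|y\|$. Assumption 1 therefore holds with $L=0$, $\Delta=1$ and $\varepsilon=1-\rho$. PSM's hypotheses hold with bounding functions $0$, $(1-\rho)\|y\|$ and $\|y\|$, and any margin below $1-\rho$.

In problem 0, the plan with $v_0=y\in U$, $a_t=a(v_t)$ and $v_{t+1}=\phi_{s_{t+1}}(v_t)$ is feasible. Hence $D^*=1$ on $U$ in that problem.

**Step 3: The effect of a deletion.** For $y,z\in U$ and $t\in[0,1]$, (B.1) gives

$$
\begin{aligned}
z\cdot y-t\,\phi_j(z)\cdot\phi_j(y)&=1-t-\tfrac12\|y-z\|^2+\tfrac t2\|\phi_j(y)-\phi_j(z)\|^2\\
&\le1-t-\tfrac{1-r}2\|y-z\|^2.
\end{aligned} \tag{B.2}
$$

In (3), choose $w(j)=t\phi_j(z)$ and set the other components to zero. The actions $(x,0,\dots,0)$ contribute at most $1-\rho$ to (5). With $t=\rho$, (B.2) gives the same bound for all other actions. In every problem, and for every positively homogeneous $D$,

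$$
\mathscr B(D)(z)\le1-\rho+\rho D(\phi_j(z)),\qquad z\in U,\ j\in\mathcal S. \tag{B.3}
$$

Now consider problem $i\ge1$. Put

$$
\beta=\rho(1-r)\sigma^2/2=c_1\rho\,r^{2T},\qquad c_1=(1-r)^2/(2r),
$$

so that $\beta\le\rho$. If $z\in U$ and $\|z-z_i\|\le\sigma$, every remaining action $a(y)$ has $\|y-z\|\ge\sigma$. Taking $t=\rho-\beta$ in (B.2) then gives

$$
\mathscr B(D)(z)\le1-\rho+(\rho-\beta)D(\phi_j(z)). \tag{B.4}
$$

Let $\lambda(z)=1-D^*(z)$ and $\lambda_0=\inf_U\lambda\ge0$. Applied to $D^*$, (B.3) says that $\lambda(z)\ge\rho\lambda(\phi_j(z))$ for all $z\in U$ and all $j$. Inequality (B.4) says that $\lambda(z)\ge\beta+(\rho-\beta)\lambda_0$ whenever $\|z-z_i\|\le\sigma$.

Some $T$-fold composition has $z_i$ in its image, and so maps all of $U$ to within $\sigma$ of $z_i$. Following it from an arbitrary point of $U$ gives $\lambda_0\ge\rho^T(\beta+(\rho-\beta)\lambda_0)$. Therefore

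$$
\lambda_0\ge\frac{\rho^T\beta}{1-\rho^{T+1}+\rho^T\beta}\ge\frac12\min\Big\{1,\ \frac{c_1\rho\,\rho_*^T}{1-\rho^{T+1}}\Big\}. \tag{B.5}
$$

**Step 4: Detecting the deletion.** Suppose that the right side of (B.5) exceeds $2\eta$. Ask the algorithm for $D^*(y)$ at a fixed $y\in U$.

In problem 0, answer each call or inner maximization by a fixed rule that picks a maximizer with action in $A_0$. This is possible because the objective is linear in the action. In problem $i$, give the same answer whenever its action has not been deleted. That answer is still a maximizer, since $A_i\subset A_0$. Otherwise give any maximizer.

Run the algorithm on all the problems with the same random draws. Let $\mathcal E_i$ be the event that the run on problem 0 receives an action deleted in problem $i$. Since the deleted sets are disjoint, $\sum_i\Pr(\mathcal E_i)\le N$.

Outside $\mathcal E_i$, the runs on problems 0 and $i$ return the same number, which cannot be within $\eta$ of both values. The two success probabilities thus sum to at most $1+\Pr(\mathcal E_i)$. They sum to at least $4/3$, so $\Pr(\mathcal E_i)\ge1/3$ for every $i$. Hence

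$$
N\ge I/3\ge c_0n_S^T/3. \tag{B.6}
$$

**Step 5: The choice of $T$.** Let

$$
\Xi=\frac{\kappa}{\eta\min\{\kappa,\log(\kappa/\eta)\}},\qquad C_1=1+\frac1{\log(r^{-2})},\qquad c_2=\min\Big\{1,\frac{c_1}{5C_1}\Big\}.
$$

Since $\kappa>1$ and $\log(\kappa/\eta)>1$, we have $\Xi\le\kappa/\eta$. Let $T$ be the largest integer with $\rho_*^{-T}\le c_2\rho\,\Xi$. Using $\rho^\gamma\ge\rho_*^\gamma=1/n_S$ and $\gamma<d/2$,

$$
n_S^{T+1}>(c_2\rho\,\Xi)^\gamma\ge c_2^{d/2}\,\Xi^\gamma/n_S. \tag{B.7}
$$

If $T\le0$, then $\Xi^\gamma$ is bounded by a constant, and the asserted bound is zero for small enough $c$.

If $T\ge1$, then $r^{-2T}\le\kappa/\eta$, so $T+1\le C_1\log(\kappa/\eta)$. It follows that

$$
1-\rho^{T+1}\le\min\{1,(T+1)/\kappa\}\le C_1/(\eta\,\Xi).
$$

Also $c_1\rho\,\rho_*^T\ge c_1/(c_2\Xi)$. The last ratio in (B.5) is thus at least $5\eta$. Since $5\eta\le1$, the right side of (B.5) is at least $5\eta/2$, and Step 4 applies. Inequalities (B.6) and (B.7) give $N\ge c\,\Xi^\gamma$. □
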